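\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem,natbib}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\F}{\mathcal F}
\newcommand{\E}{\mathbb E}
\newcommand{\LP}{\mathrm{LP}}

\title{What One Object of Manipulability Buys\\ in Dynamic Combinatorial Assignment}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Agents with ordinal preferences over bundles arrive in random order and must be served at once, without money. The mechanism of \citet{NTV23} for this problem is strategyproof only \emph{up to one object}. We ask whether this relaxation buys anything. Fix the goods, let the number of agents $n$ grow, and require success with probability $1-1/n$. If every admissible bundle has a constant share of single-minded agents, then a mechanism that is group-strategyproof up to one object reaches a competitive equilibrium from almost equal incomes, up to $O(\log n)$ agents and $O(\log n)$ units of each good. In contrast, a mechanism that is exactly strategyproof after every history must, in the worst case, give up $\Omega(n^{2/3}\log^{1/3}n)$ agents or units merely to be Pareto-efficient and envy-free up to one object. This holds with 24 goods, even when every type has a constant share. Both rates are tight. Without the assumption on single-minded agents, no online mechanism improves on the second rate for reaching an equilibrium.
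\end{abstract}

\section{Introduction}

A resettlement agency or a daycare office has to commit bundles of scarce resources to early applicants before it knows what later applicants want. \citet{NTV23} showed that a pseudomarket can still be used. Their online combinatorial assignment mechanism (OCAM) serves an initial sample by serial dictatorship and computes equilibrium prices from it. Everyone else then shops at these prices with a token budget close to one. Because budgets depend on reports, a lie can pay, but the gain disappears once a single object is removed from the liar's bundle. The authors call this \emph{strategyproofness up to one object}.

At first sight the relaxation looks unnecessary. Markets can also be cleared in expectation when all agents draw budgets from one continuous distribution \citep{NTV25}, and with such budgets the OCAM becomes exactly strategyproof. In either version a sample of $s$ agents leaves a final clearing error of roughly $n/\sqrt s$. The larger of $s$ and this error is smallest at about $n^{2/3}$. Is there anything, then, that a designer can achieve by tolerating one object of manipulability and cannot achieve otherwise?

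We show that there is. Throughout, the goods are fixed, arrivals are in random order and $n$ is large. The \emph{gap} of an allocation counts the agents and units that must be disregarded for it to be a competitive equilibrium from almost equal incomes. Its \emph{defect} counts those that must be disregarded for it to be Pareto-efficient and envy-free up to one object (EF1). The defect makes no reference to prices, and it is at most twice the gap. A population is \emph{diverse} if, for each admissible bundle, a constant share of the agents want that bundle or nothing. For guarantees that hold with probability $1-1/n$, we prove the following.

\begin{enumerate}
\item On diverse populations, a mechanism that is group-strategyproof up to one object has gap $O(\log n)$ (Theorem~\ref{thm:upper}). It also keeps consumption close to the pace of arrivals in every period. In the worst case no online mechanism has a defect of smaller order (Proposition~\ref{prop:log}).
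\item With 24 goods and unrestricted preferences, every mechanism that is strategyproof after each history has worst-case defect $\Omega(n^{2/3}\log^{1/3}n)$, even on populations in which every type has a constant share (Theorem~\ref{thm:lower}). Pricing once attains this rate (Proposition~\ref{prop:once}).
\item With four goods and no diversity assumption, every online mechanism has worst-case gap $\Omega(n^{2/3}\log^{1/3}n)$, whatever its incentives (Theorem~\ref{thm:nodiv}).
\end{enumerate}

Thus the two-phase design of the OCAM has the best possible gap if either diversity or the relaxation is absent. When both are present, the gap falls from polynomial to logarithmic. These are statements about rates in $n$: the constants grow very quickly with the number of goods, and the shares in the second result are tiny.

The obstacle to a small gap is that correcting a clearing error seems to require new prices, and new prices invalidate the choices of agents who have already been served. Our mechanism gets around this in two steps. First, it computes a sample equilibrium in which single-minded agents have more dispersed budgets than everyone else. Second, it treats each single-minded agent as a bidder whose monetary value is the sample price of her bundle, truncated to the range of budgets. Deciding whom to serve is then an online linear program. The dual prices of that program are known only near the end, and need not be close to the sample prices. The extra dispersion guarantees that they give all other agents \emph{exactly the same budget sets}.

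A strategyproof mechanism cannot steer in this way, since it must offer the same opportunities whatever the arriving agent reports. We construct a population in which the responses of different types cancel. Over a wide range of offers, the difference between the demands for two groups of goods does not move at all. A small imbalance can then be absorbed only by a large change in relative prices, and the mechanism has to guess the direction of that change before it can detect the imbalance.

\subsection{Related literature}

The first related strand concerns pseudomarkets. Approximate equilibrium from equal incomes and the argument that it is EF1 are due to \citet{Budish}. We take the model and the incentive notion from \citet{NTV23}. Equilibrium with continuous random budgets comes from \citet{NTV25}, who also prove a second welfare theorem akin to the first step of our lower bound. Diversity is weaker than the full-support condition of \citet{AB}.

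The second strand concerns equilibrium with arriving agents. \citet{Highsmith} recomputes a pseudomarket in every period for unit-demand agents with a known arrival distribution, and obtains asymptotic efficiency. \citet{JY} compare static and adaptive prices in Fisher markets with divisible goods and cardinal utilities. We know of no earlier logarithmic guarantee for ordinal combinatorial assignment, and of no earlier separation between the two incentive notions.

The third strand is online linear programming. With cardinal values, updating prices improves on learning them once \citep{AWY}. With finitely many types, regret can be made constant \citep{VB,BW}, even when the distribution is unknown \citep{LWZ}. We borrow three techniques from this work: keeping each decision consistent with a hindsight optimum \citep{VB}, rounding extreme acceptance probabilities \citep{BW}, and following the remaining supply per agent with a martingale \citep{JK}. Theorem~\ref{thm:nodiv} shows that these techniques cannot reach an ordinal equilibrium in general, so the new ingredient is the reduction to a linear program. In a static model with expected utilities, \citet{EEV} use a related idea. They freeze the welfare weights of a known limit economy and apply sensitivity bounds for linear programs.

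\section{Model}

There are $m$ goods and $n$ agents. Good $j$ has capacity $c^j\in\{0,\dots,n\}$. A \emph{bundle} is a vector $x\in\{0,1\}^m$, which we also treat as a set, and $x-j$ denotes $x\setminus\{j\}$. A family $\F$ of nonempty bundles is \emph{admissible}. It may consist of all nonempty bundles, or only of those that meet some institutional constraint.

A \emph{type} $\theta$ is a possibly empty list of distinct admissible bundles in decreasing order of preference. Listed bundles are better than the empty bundle $0$. All other bundles are infeasible for the agent and worse than $0$. An agent is \emph{single-minded for $x$} if she lists only $x$. Agents who are not single-minded are \emph{ordinary}. An agent's \emph{choice} from a set $S\subseteq\F$ is the first bundle on her list that lies in $S$, or $0$ if there is none. Her \emph{demand} at prices $p\ge0$ and budget $b$ is her choice from the \emph{budget set} $\{x\in\F:p\cdot x\le b\}$.

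A \emph{population} is a multiset of $n$ types. Its members arrive in uniformly random order and are numbered by arrival. An \emph{online mechanism} knows $n$, $c$ and $\F$, but not the population. On receiving the report of agent $k$, it irrevocably assigns her a bundle $x_k$ that is on her reported list or is $0$. It may randomize. We write $X_k=\sum_{i\le k}x_i$ and $X=X_n$. Performance is evaluated under truthful reports.

\begin{definition}\label{def:sp}
An online mechanism is \emph{strategyproof} if the following holds after every history of reports and assignments. For every type $\theta$ and every initial segment $U$ of its list, no report gives the arriving agent a higher probability of a bundle in $U$ than the report $\theta$.
\end{definition}

This is the stochastic dominance notion of \citet{BM}, for an agent who can see what was assigned before her. It is implied by ex post strategyproofness, under which the truth is optimal for every realization of the mechanism's coins.

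\begin{definition}[\citealp{NTV23}]\label{def:gsp}
A mechanism is \emph{group-strategyproof up to one object} if, for every arrival order, every group and every joint misreport, one of the following holds. Here $x_i$ and $x_i'$ range over all bundles that $i$ receives with positive probability when the group is truthful and when it misreports, respectively.
\begin{enumerate}[label=(\roman*)]
\item Some member $i$ has $x_i\succeq_i x_i'$ for all $x_i,x_i'$.
\item For every member $i$ and all $x_i,x_i'$, there is a good $j$ with $x_i\succeq_i x_i'-j$.
\end{enumerate}
\end{definition}

\section{Gap and defect}

Fix a budget tolerance $\epsilon\in(0,1/m)$. The dynamic approximate competitive equilibrium from equal incomes (DACEEI) of \citet{NTV23} exempts some early agents from optimality and allows a clearing error in each period. Our first measure puts the two concessions on one scale. It looks only at the final allocation and lets any agents be exempt, which makes lower bounds stronger.

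\begin{definition}
An allocation has \emph{gap at most $L$} if there are prices $p\ge0$ such that
\begin{enumerate}[label=(\roman*)]
\item all but at most $L$ agents receive their demand at $p$ for some individual budget in $[1-\epsilon,1]$;
\item $X^j\le c^j+L$ for every $j$, and $X^j\ge c^j-L$ whenever $p^j>0$.
\end{enumerate}
\end{definition}

The second measure keeps only fairness and efficiency. A set $G$ of agents is \emph{EF1} if for all $i,i'\in G$, either $x_i\succeq_i x_{i'}$ or $x_i\succeq_i x_{i'}-j$ for some $j$.

\begin{definition}
An allocation has \emph{defect at most $L$} if there are a set $G$ of at least $n-L$ agents and capacities $\tilde c$ with $\|\tilde c-c\|_\infty\le L$ such that $G$ is EF1, the bundles of $G$ fit within $\tilde c$, and no allocation to $G$ that fits within $\tilde c$ Pareto-dominates them.
\end{definition}

\begin{proposition}\label{prop:gd}
An allocation with gap at most $L$ has defect at most $2L$.
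\end{proposition}

All proofs are in the Appendix.

\section{Implementation with a logarithmic gap}

We first define the equilibrium that is computed from the sample. We then describe the mechanism and state its properties.

\subsection{Reference prices}

Put $\eta=\epsilon/4$ and consider the nested intervals
\[
I=[1-2\eta,\,1-\eta]\ \subset\ J=[1-3\eta,\,1].
\]

\begin{lemma}\label{lem:ref}
Take any nonempty sample. Let ordinary agents draw budgets uniformly from $I$ and single-minded agents uniformly from $J$. There are prices $\bar p\in[0,2]^m$ at which the average expected demand for each good $j$ is at most $c^j/n$, with equality if $\bar p^j>0$.
\end{lemma}

This is a case of the existence theorem of \citet{NTV25}. We call $\bar p$ the \emph{reference prices}. The \emph{value} $v_x$ of $x\in\F$ is the point of $J$ nearest to $\bar p\cdot x$. A bundle $x\in\F$ is \emph{safe} if, for some $j\in x$, either $x-j\notin\F$ or $\bar p\cdot(x-j)\le1-2\eta$.

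Suppose that supply $R$ remains, that ordinary agents will consume $Y$ in total, and that $N_x$ agents single-minded for $x$ are still to come. The program $\LP(N,Y,R)$ is
\[
\max\ \sum_{x\in\F}v_xz_x-2\sum_j o^j
\quad\text{subject to}\quad
Y+\sum_{x\in\F}z_x\,x-o\le R,\quad 0\le z\le N,\quad o\ge0 .
\]
The overflow variables $o$ ensure that it has an optimal solution whenever $N\ge0$.

\subsection{The deferred pricing mechanism}

The mechanism has two constants, $a$ and $K>4a^2$, which are chosen in Appendix~\ref{app:upper}. Let
\[
s=\lceil K\log n\rceil,\qquad T=n-s,\qquad R_k=c-X_k,\qquad
\kappa_k=\sqrt{\frac{\log n}{\min\{k,n-k\}}}.
\]

\paragraph{Phase 1.} Agents $1,\dots,s$ are served by serial dictatorship with capacities $\lfloor sc^j/n\rfloor$. Reference prices $\bar p$ are then selected as a function of their reports.

Every ordinary agent $i$ independently draws a budget $b_i$ uniformly from $I$. If she arrives after the sample, she receives her demand at $(\bar p,b_i)$. Every agent, including those in the sample, also has a \emph{label} $\xi_i\in\mathbb R^{\F}\times\mathbb R^m$. The label is $(\mathbf 1_x,0)$ if she is single-minded for $x$, where $\mathbf 1_x$ is a unit vector. It is $(0,y)$ if she is ordinary and demands $y$ at $(\bar p,b_i)$. Her \emph{expected label} is the average of her label over her own budget draw. Let $\bar\xi=(\bar N,\bar Y)$ be the mean expected label in the sample.

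\paragraph{Phase 2.} Before agent $k+1$ arrives, for $s\le k<T$, form the forecast
\[
(\hat N_k,\hat Y_k)=\frac{n-k}{k}\sum_{i\le k}\xi_i
\]
and find an optimal solution $(\hat z,\hat o)$ of $\LP(\hat N_k,\hat Y_k,R_k)$. For each $x$ let $f_{k,x}=\hat z_x/\hat N_{k,x}$, with $0/0=0$. Round $f_{k,x}$ to $0$ if it is below $a\kappa_k$, and to $1$ if it is above $1-a\kappa_k$. If the agent is single-minded for a safe bundle $x$, she receives it with probability $f_{k,x}$. Unsafe bundles are never assigned.

\paragraph{Phase 3.} For $s\le k\le T$ define the \emph{hindsight program}
\[
\LP_k=\LP(N_k,Y_k,R_k),\qquad\text{where}\quad (N_k,Y_k)=\sum_{i=k+1}^{T}\xi_i+s\bar\xi .
\]
After period $T$ the program $\LP_s$ is known. Let the \emph{final prices} $p$ be optimal dual prices of its supply constraints. Each remaining single-minded agent receives her bundle $x$ if and only if $x$ is safe and $p\cdot x\le1$.

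\subsection{Properties of the mechanism}

\begin{assumption}[Diversity]\label{ass:div}
For every $x\in\F$, at least $\gamma n$ agents are single-minded for $x$.
\end{assumption}

The mechanism uses only the lower bound $\gamma>0$. The remaining agents are arbitrary, and we do not assume that equilibrium is unique or nondegenerate.

\begin{theorem}\label{thm:upper}
For all $m$ and $\gamma>0$ there are constants $a,K,C,n_0$ such that, for all $n\ge n_0$ and all $\F$, $c$ and $\epsilon\in(0,1/m)$, the deferred pricing mechanism is
\begin{enumerate}[label=(\alph*)]
\item group-strategyproof up to one object, and
\item EF1 for the agents after the first $s=\lceil K\log n\rceil$.
\end{enumerate}
Under Assumption~\ref{ass:div}, with probability at least $1-1/n$,
\begin{enumerate}[label=(\alph*),start=3]
\item every agent after the first $s$ receives her demand at the final prices $p$ for some budget in $[1-\epsilon,1]$, and
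\item for every period $k$ and good $j$, we have $X_k^j\le kc^j/n+\Delta_k$, and $X_k^j\ge kc^j/n-\Delta_k$ if $p^j>0$, where
\[
\Delta_k=C\Big(\log n+\sqrt{\min\{k,n-k\}\log n}\Big).
\]
\end{enumerate}
In particular, the gap is then $O(\log n)$.
\end{theorem}

If all capacities are at least $\rho n$, parts (c) and (d) give a DACEEI with relative clearing error $\epsilon_f\in(0,1)$ in every period after the first $O(\log n/(\rho\epsilon_f)^2)$. The order of the gap cannot be improved, even if incentives and prices are ignored.

\begin{proposition}\label{prop:log}
Let $m\ge2$, let all nonempty bundles be admissible, and let $c^j=\lfloor n/4\rfloor$. For every small enough $\gamma>0$ there is $C'>0$ such that, for large $n$, every online mechanism has defect above $\lfloor C'\log n\rfloor$ with probability greater than $1/n$ on some population with at least $\gamma n$ agents of every type.
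\end{proposition}

\section{Limits of online mechanisms}

As a benchmark, consider the OCAM with the identical random budgets of \citet{NTV25}. The next statement is essentially a combination of their two papers.

\begin{proposition}\label{prop:once}
For fixed $m$, there is an ex post strategyproof online mechanism whose gap is $O(n^{2/3}\log^{1/3}n)$ with probability at least $1-1/n$ on every population.
\end{proposition}

Our second main result says that exact strategyproofness rules out anything better. This remains so if the designer asks only for a small defect and all types are common.

\begin{theorem}\label{thm:lower}
Let $m=24$, let all nonempty bundles be admissible, and let $c^j=\lfloor n/2\rfloor$. There are constants $\gamma,C>0$ with the following property. For all large $n$ and all $L\in[\sqrt{n\log n},\,n^{3/4}]$, there are two populations, each with at least $\gamma n$ agents of every type, such that every strategyproof online mechanism has defect above $L$ on one of them with probability at least
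\begin{equation}\label{eq:fail}
\tfrac14\exp(-CL^3/n^2)-n^{-2}.
\end{equation}
\end{theorem}

When $L$ is a small multiple of $n^{2/3}$, the bound \eqref{eq:fail} exceeds $1/5$. When $L$ is a small multiple of $n^{2/3}\log^{1/3}n$, it exceeds $1/n$. Both populations satisfy Assumption~\ref{ass:div}, so the deferred pricing mechanism has defect $O(\log n)$ on both with probability at least $1-1/n$.

Finally, Theorem~\ref{thm:upper} needs some assumption on the population.

\begin{theorem}\label{thm:nodiv}
Let $m=4$ and let all nonempty bundles be admissible. There is a constant $C$ such that, for all large $n$ and all $L\in[\sqrt{n\log n},\,n^{3/4}]$, there are capacities and two populations on five types with the following property. Every online mechanism has gap above $L$ on one of them with probability at least \eqref{eq:fail}.
\end{theorem}

\section{Conclusion}

Strategyproofness up to one object lets a designer correct clearing errors through a few kinds of agents while leaving everyone else's opportunities unchanged. In diverse populations this reduces the worst-case loss from polynomial to logarithmic.

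Several questions remain open. Theorem~\ref{thm:nodiv} concerns the gap, and we do not know whether a logarithmic defect is possible without diversity. Theorem~\ref{thm:lower} uses the unrestricted preference domain, and it does not cover mechanisms that are strategyproof only on average over earlier assignments hidden from the agent. It would also be useful to have a version of Theorem~\ref{thm:upper} with constants polynomial in the number of goods.

\newpage
\appendix
\begin{center}{\bf\huge APPENDIX}\end{center}

\section{Proofs of Proposition~\ref{prop:gd} and Lemma~\ref{lem:ref}}

We repeatedly use the following observation. If $x\ne0$, $p\cdot x\le1$ and $j$ is the dearest good in $x$, then
\begin{equation}\label{eq:drop}
p\cdot(x-j)\le1-1/m<1-\epsilon .
\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:gd}]
Let $G$ be the set of agents who receive their demand. By \eqref{eq:drop}, $G$ is EF1. If $p^j>0$, let $\tilde c^j$ be the consumption of $j$ by $G$. Otherwise let it be the larger of this consumption and $c^j$. Then $\|\tilde c-c\|_\infty\le2L$. A Pareto improvement gives each agent either the same bundle or a strictly dearer one. It therefore costs more than $p\cdot\tilde c$ and does not fit within $\tilde c$.
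\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:ref}]
Average expected demand $d(p)$ is continuous, because for all but finitely many budgets the budget set is constant near $p$. By Brouwer's theorem, some $\bar p$ equals the projection of $\bar p+d(\bar p)-c/n$ onto $[0,2]^m$. Then $d^j\ge c^j/n$ if $\bar p^j>0$, and $d^j\le c^j/n$ if $\bar p^j<2$. If $\bar p^j=2$, then $d^j=0\le c^j/n$.
\end{proof}

\section{Standard tools}

All distances between vectors are in the maximum norm.

\paragraph{Concentration.} A sum of $\ell$ variables in $[0,1]$, independent or sampled without replacement, deviates from its mean by $t$ or more with probability at most $2e^{-2t^2/\ell}$ \citep{Hoeffding}. For a martingale whose increments are bounded in absolute value by $d_i$, Azuma's inequality gives the bound $2\exp(-t^2/(2\sum_i d_i^2))$.

\paragraph{Sensitivity.} Fix a constraint matrix. There is a constant such that, for any objective and any two right-hand sides with finite optima, every optimal solution of one program is within that constant times the distance between the right-hand sides of some optimal solution of the other \citep[Theorem~10.5]{Schrijver}. Hence there is $H=H(m)$ with the following property. If the data $(N,Y,R)$ change by at most $d$, every optimal solution of the old program is within $Hd$ of an optimal solution of the new one.

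\paragraph{Duality.} Say that $p\in[0,2]^m$ \emph{supports} a feasible solution $(z,o)$ of $\LP(N,Y,R)$ if
\begin{align*}
z_x>0&\ \Rightarrow\ p\cdot x\le v_x, & p^j>0&\ \Rightarrow\ \text{supply constraint $j$ is tight},\\
z_x<N_x&\ \Rightarrow\ p\cdot x\ge v_x, & o^j>0&\ \Rightarrow\ p^j=2 .
\end{align*}
These are the complementary slackness conditions. So $p$ supports some feasible solution if and only if it is an optimal dual price vector, and it then supports every optimal solution.

\paragraph{Testing.} For probability measures $P,Q$ and an event $Z$, the Bretagnolle--Huber inequality states that $P(Z)+Q(Z^c)\ge\frac12e^{-\mathrm{KL}(P\|Q)}$ \citep[Theorem~14.2]{LS}.

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

We begin with parts (a) and (b), which do not use randomness of the order or diversity.

Fix the reports in the sample, and hence $\bar p$. Whatever is reported later, every nonempty bundle $x'$ assigned after the sample is safe. For single-minded reports this is a rule of the mechanism, and for ordinary reports it follows from \eqref{eq:drop}. We claim that a truthful agent after the sample always weakly prefers her own bundle to $x'-j$ for some $j$. If she is ordinary, take the good $j$ that makes $x'$ safe. Then $x'-j$ is empty, infeasible, or in her budget set. If she is single-minded for $x$, take $j\in x$. Then $x'-j$ is empty or infeasible for her. The claim is trivial for $x'=0$.

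The claim proves (b). It also gives condition (ii) of Definition~\ref{def:gsp} for every group that lies entirely after the sample. If a group meets the sample, its earliest member faces the same available bundles whatever the group reports, and the truth gives her the best of them. So condition (i) holds, and (a) is proved.

The proof of (c) and (d) has four steps.

\subsection{Step 1: The forecasts are accurate}

Let $\xi^*$ be the mean expected label of the whole population at the prices $\bar p$.

\begin{lemma}\label{lem:conc}
There is $C_0=C_0(m)$ such that the following event $\mathcal E$ has probability at least $1-1/(2n)$. For every $\ell$ and every $\ell$ consecutive arrivals, the sum of their labels and the sum of their expected labels are both within $C_0\sqrt{\ell\log n}$ of $\ell\xi^*$.
\end{lemma}

\begin{proof}
For each fixed $S\subseteq\F$, consider the labels that would result if every ordinary agent chose from $S$. Apply Hoeffding's inequality without replacement, with a union bound over $S$, the coordinates and the at most $n^2$ intervals. Expected labels are mixtures of these labels over $S$. The mixing weights depend on $\bar p$ but are the same for all agents, so the bound carries over to expected labels. Conditional on the order, $\bar p$ is fixed and the budgets are independent. A second application of Hoeffding's inequality gives the bound for the labels themselves.
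\end{proof}

From now on we work on $\mathcal E$, with $s\le k\le T$ and $r=n-k$. The forecast is within $C_0r\kappa_k$ of $r\xi^*$. The hindsight data $(N_k,Y_k)$ are within $2C_0\sqrt{r\log n}\le2C_0r\kappa_k$ of $r\xi^*$. Moreover $\kappa_k\le K^{-1/2}$ and $r\kappa_k\ge1$. Set
\[
a=\frac{2}{\gamma}\big(3(H+1)C_0+1\big),\qquad K=(8a)^2 ,
\]
so that $a\kappa_k\le1/8$. Using Assumption~\ref{ass:div}, we obtain
\begin{equation}\label{eq:data}
\|(N_k,Y_k)-(\hat N_k,\hat Y_k)\|\le3C_0r\kappa_k,\qquad
N_{k,x},\ \hat N_{k,x}\ge\gamma r/2\quad\text{for all }x\in\F .
\end{equation}

\subsection{Step 2: The final prices preserve the budget sets}

\begin{lemma}\label{lem:sets}
On $\mathcal E$, for all $x\in\F$ and $b\in I$, we have $p\cdot x\le b$ if and only if $\bar p\cdot x\le b$.
\end{lemma}

\begin{proof}
Let $r=n-s$. Let $q_x=(1-v_x)/(3\eta)$, which is the probability that a budget drawn from $J$ covers $\bar p\cdot x$. If $q_x>0$ then $\bar p\cdot x\le v_x$, and if $q_x<1$ then $\bar p\cdot x\ge v_x$. Together with Lemma~\ref{lem:ref}, this shows that $\bar p$ supports the solution $z_x=rq_x\bar N_x$, $o=0$ of $\LP(r\bar N,r\bar Y,rc/n)$. That solution is therefore optimal.

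The data of this program are within $3C_0r\kappa_s+s$ of the data of $\LP_s$. Hence, for large $n$, $\LP_s$ has an optimal solution with
\[
|z_x-q_xN_{s,x}|\le(H+1)(3C_0r\kappa_s+s)\le\frac{\gamma r}{16}+(H+1)s\le\frac{N_{s,x}}4
\]
for every $x$. The final prices support this solution.

If $\bar p\cdot x\le b$, then $v_x\le b\le1-\eta$ and $q_x\ge1/3$. So $z_x>0$, and $p\cdot x\le v_x\le b$. If $\bar p\cdot x>b$, then $v_x>b\ge1-2\eta$ and $q_x\le2/3$. So $z_x<N_{s,x}$, and $p\cdot x\ge v_x>b$.
\end{proof}

Thus every ordinary agent after the sample receives her demand at $(p,b_i)$. By \eqref{eq:drop} and the lemma, every $x\in\F$ with $p\cdot x\le1$ is safe. In particular, the single-minded agents of Phase 3 receive their demand at $(p,1)$.

\subsection{Step 3: The final prices justify every decision in Phase 2}

\begin{lemma}\label{lem:induct}
On $\mathcal E$, $p$ is an optimal dual price vector of $\LP_k$ for all $s\le k\le T$. Moreover, for $s\le k<T$ and all $x\in\F$, the rounded probabilities satisfy
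\[
f_{k,x}>0\ \Rightarrow\ p\cdot x\le v_x,\qquad f_{k,x}<1\ \Rightarrow\ p\cdot x\ge v_x .
\]
\end{lemma}

\begin{proof}
The first statement holds for $k=s$ by definition. Suppose that it holds for some $k<T$. By \eqref{eq:data}, $\LP_k$ has an optimal solution $(z,o)$ with
\begin{equation}\label{eq:close}
\|z-\hat z\|\le3HC_0r\kappa_k ,
\end{equation}
and $p$ supports it. If $f_{k,x}>0$, then
\[
\hat z_x\ge a\kappa_k\gamma r/2=\big(3(H+1)C_0+1\big)r\kappa_k ,
\]
so $z_x\ge1$. If $f_{k,x}<1$, the same lower bound holds for $\hat N_{k,x}-\hat z_x$, so $N_{k,x}-z_x\ge1$. This proves the two implications for period $k$.

If agent $k+1$ is ordinary, then $Y_k$ and $R_k$ fall by the same vector and the program is unchanged. Suppose that she is single-minded for $x$, so that $N_{k,x}$ falls by one. If $f_{k,x}>0$, then $p\cdot x\le1$ and $x$ is safe. Hence she is served with probability exactly $f_{k,x}$. If she is served, then $z_x\ge1$, and we lower $z_x$ by one. If she is not, then $z_x\le N_{k,x}-1$, and we leave $z$ unchanged. In both cases we obtain a feasible solution of $\LP_{k+1}$ that $p$ supports.
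\end{proof}

A single-minded agent who is served in Phase 2 can therefore afford her bundle with budget $1$. One who is refused has $p\cdot x\ge v_x>1-\epsilon$ and cannot afford it with budget $1-\epsilon$. This completes part (c).

\subsection{Step 4: Markets clear in every period}

We first show that $o=0$ in every optimal solution of $\LP_k$. Only goods with $p^j=2$ need attention. For such a good, $z_x=0$ whenever $j\in x$, and $Y_k^j=0$ by Lemma~\ref{lem:sets}. By part (c), nobody after the sample receives $j$, so $R_k^j=R_s^j\ge0$. The tight constraint reads $-o^j=R_k^j$, and hence $o^j=0$.

Fix a good $j$. Let $u_k=R_k^j/(n-k)$, and let $g_k$ be the conditional expectation of $x_{k+1}^j$ given everything up to period $k$. Let $(N^\circ,Y^\circ)$ be the mean expected label of the $r$ agents still to come. On $\mathcal E$ it is within $2C_0\kappa_k$ of $(\hat N_k,\hat Y_k)/r$, and
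\[
g_k=(Y^\circ)^j+\sum_xN^\circ_xf_{k,x}x^j .
\]
Rounding moves each $f_{k,x}$ by at most $a\kappa_k$. With $z$ as in \eqref{eq:close}, and using \eqref{eq:data},
\[
rg_k=\hat Y_k^j+\sum_x\hat z_xx^j+O(r\kappa_k)=Y_k^j+\sum_xz_xx^j+O(r\kappa_k).
\]
Since $o=0$ and $p$ supports this solution, for $s\le k<T$ we get
\begin{equation}\label{eq:drift}
g_k\le u_k+O(\kappa_k),\qquad\text{and}\qquad |g_k-u_k|=O(\kappa_k)\ \text{ if }p^j>0 .
\end{equation}

The identity $u_{i+1}-u_i=(u_i-x_{i+1}^j)/(n-i-1)$ gives
\begin{equation}\label{eq:decomp}
\frac{kc^j}{n}-X_k^j=(n-k)\Big(u_s-\frac{c^j}{n}\Big)
+\sum_{i=s}^{k-1}\omega_i(u_i-g_i)+\sum_{i=s}^{k-1}\omega_i(g_i-x_{i+1}^j),
\end{equation}
where $\omega_i=(n-k)/(n-i-1)\le1$. The first term has absolute value at most $s$. Put $h=\min\{k,n-k\}$.

For the second term, we claim that $\sum_i\omega_i\kappa_i=O(\sqrt{h\log n})$. If $k\le n/2$, the sum is at most $\sum_{i<k}\sqrt{(\log n)/i}\le2\sqrt{k\log n}$. If $k>n/2$, the indices $i\le n/2$ contribute $O(h\sqrt{(\log n)/n})$. The other indices contribute at most $h\sqrt{\log n}\sum_{t\ge h}t^{-3/2}=O(\sqrt{h\log n})$. By \eqref{eq:drift}, the second term is at least $-O(\sqrt{h\log n})$, and it is also at most $O(\sqrt{h\log n})$ if $p^j>0$.

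The third term is a sum of martingale differences, without any conditioning on $\mathcal E$, and $\sum_i\omega_i^2\le2h$. By Azuma's inequality, with probability at least $1-1/(2n)$ its absolute value is $O(\sqrt{h\log n})$ for all $j$ and $k$ at once.

This proves (d) for $s\le k\le T$. The left side of \eqref{eq:decomp} is zero at $k=0$ and changes by at most one in each period. Since $s=O(\log n)$, part (d) also holds in the first and last $s$ periods. The total failure probability is at most $1/n$. \qed

\section{Proof of Theorem~\ref{thm:lower}}

Split the goods into two \emph{sides} $A$ and $B$ of twelve goods each. We also regard $A$ and $B$ as bundles. For $x\in\mathbb R^{24}$ let
\[
w(x)=\sum_{j\in A}x^j-\sum_{j\in B}x^j .
\]
Every bundle other than $A$ and $B$ has $|w(x)|<12$. A \emph{guard} is a bundle with exactly ten goods from each side. Given weights on types and a set $S\subseteq\F$, let $d(S)$ be the weighted sum of the types' choices from $S$.

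\subsection{Step 1: A population that cannot be steered}

\begin{lemma}\label{lem:pop}
There are a distribution $\mu$ with full support on types and a constant $\zeta>0$ such that:
\begin{enumerate}[label=(\roman*)]
\item $\mu$ is a mixture that gives weight $9/10$ to the uniform distribution on the types single-minded for a guard;
\item $w(d(S))\ge0$ if $A\in S$, and $w(d(S))\le0$ if $B\in S$;
\item if $S$ is a budget set at prices $p$, and $j,j'$ are on the same side with $p^{j'}\le p^j$, then $d^{j'}(S)-d^j(S)\ge0$. This difference is at least $\zeta$ unless $S$ is invariant under exchanging $j$ and $j'$.
\end{enumerate}
\end{lemma}

\begin{proof}
We add four layers of weights and then normalize.

\emph{Layer 1.} Suppose that a type lists $y_1,\dots,y_\ell$, and put $y_{\ell+1}=0$. By telescoping, the $w$-value of its choice from $S$ is
\[
\sum_{i=1}^{\ell}\big(w(y_i)-w(y_{i+1})\big)\,\mathbf 1\big[S\cap\{y_1,\dots,y_i\}\ne\emptyset\big].
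\]
Hence $w(d(S))=\sum_Ug(U)\mathbf 1[S\cap U\ne\emptyset]$, with coefficients $g(U)$ that are linear in the weights.

Start with weight one on every type. Go through the nonempty sets $U\subseteq\F\setminus\{A,B\}$ in order of decreasing size. A type that lists the members of $U$ and then $A$ contributes a strictly negative amount to $g(U)$. With $B$ in place of $A$, its contribution is strictly positive. So we can make $g(U)=0$ by adding weight to one of these two types. The only other coefficients affected belong to proper subsets of $U$ or to a set containing $A$ or $B$. At the end, $w(d(S))$ takes the same value for all $S\supseteq\{A,B\}$.

Now average the weights over all permutations of the goods that preserve or exchange the sides. Exchanging the sides reverses the sign of $w$, so the common value becomes zero. Scale the layer to total weight $1/2$.

\emph{Layer 2.} For every $x\in\F\setminus\{A,B\}$, put weight $(12+w(x))/24$ on the list $(x,A)$ and weight $(12-w(x))/24$ on the list $(x,B)$. When $A,B\in S$, this pair contributes $w(x)$ to $w(d(S))$ whether or not $x\in S$. These contributions sum to zero.

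\emph{Layer 3.} Put weight $2^{24}$ on each of the lists $(A)$ and $(B)$.

\emph{Layer 4.} Spread nine times the total weight of the first three layers evenly over the types single-minded for a guard.

Layer 1 gives full support and Layer 4 gives (i). If $A,B\in S$, each layer contributes zero to $w(d(S))$. If exactly one of them is in $S$, Layer 3 determines the sign, because Layer 4 contributes zero and Layers 1 and 2 together weigh less than $2^{24}$. This proves (ii).

For (iii), exchanging $j$ and $j'$ maps the members of $S$ that contain $j$ but not $j'$ injectively to members of $S$ that contain $j'$ but not $j$. Thus the integer $\sum_{x\in S}(x^{j'}-x^j)$ is nonnegative, and it is zero only if $S$ is invariant. This integer is exactly the contribution of Layer 2 to $d^{j'}(S)-d^j(S)$. The same argument, restricted to guards, shows that Layer 4 contributes a nonnegative amount. Layer 3 contributes zero. Layer 1 contributes zero if $S$ is invariant, by symmetry, and at least $-1/2$ otherwise.
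\end{proof}

Let $\gamma=\frac12\min_\theta\mu_\theta$, $\lambda=L/n$ and $\delta=K_1\lambda$, where the constant $K_1$ is chosen in Step 4. Obtain $\mu^+$ from $\mu$ by moving mass $\delta$ from the list $(B)$ to the list $(A)$, and obtain $\mu^-$ by the opposite move. In populations $+$ and $-$, the number of agents of type $\theta$ is within one of $n\mu^+_\theta$ and $n\mu^-_\theta$, respectively. For large $n$ every type has at least $\gamma n$ agents.

From now on $d$ refers to $\mu^+$ or $\mu^-$, as appropriate. Properties (i) and (iii) continue to hold, and (ii) gives
\begin{equation}\label{eq:tilt}
w(d(S))\ge12\delta\ \text{ under $\mu^+$ if }A\in S,\qquad
w(d(S))\le-12\delta\ \text{ under $\mu^-$ if }B\in S .
\end{equation}
In Steps 2--4, constants in $O(\cdot)$ depend only on $\mu$. They do not depend on $K_1$ or on the mechanism, although the threshold for large $n$ may depend on $K_1$.

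\subsection{Step 2: A small defect forces a common random budget}

Fix a strategyproof mechanism and one of the two populations. Let $P_k(\theta,x)$ be the probability, given the realized history, that agent $k$ receives $x$ if she reports $\theta$. For $U\subseteq\F$ let
\[
\varphi_k(U)=\max_\theta\sum_{x\in U}P_k(\theta,x).
\]
Let $P$ and $\varphi$ be the averages of $P_k$ and $\varphi_k$ over $k$. The function $\varphi$ is monotone in $U$. As in \citet{Gibbard}, strategyproofness gives
\begin{equation}\label{eq:segment}
\sum_{x\in U}P(\theta,x)=\varphi(U)\quad\text{whenever $U$ is an initial segment of $\theta$.}
\end{equation}

Let $\#(\theta,x)$ be the number of agents of type $\theta$ who receive $x$. With probability at least $1-n^{-3}$,
\begin{equation}\label{eq:count}
\#(\theta,x)=n\mu^\pm_\theta P(\theta,x)+O(\sqrt{n\log n})\quad\text{for all }\theta,x .
\end{equation}
To see this, let $\mu_{k,\theta}$ be the share of type $\theta$ among agents $k,\dots,n$. Azuma's inequality bounds the difference between $\#(\theta,x)$ and $\sum_k\mu_{k,\theta}P_k(\theta,x)$. Hoeffding's inequality gives $|\mu_{k,\theta}-\mu^\pm_\theta|=O(\sqrt{(\log n)/(n-k+1)})$ for all $k$, and these errors sum to $O(\sqrt{n\log n})$.

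Until the end of Step 4, fix a realization that satisfies \eqref{eq:count} and has defect at most $L$, witnessed by $G$ and $\tilde c$. For a constant $D$, call a pair $(\theta,x)$ \emph{frequent} if at least $D$ members of $G$ have type $\theta$ and hold $x$. Call a good \emph{slack} if $G$ leaves at least $D$ of its $\tilde c^j$ units unused. Since $L\ge\sqrt{n\log n}$, \eqref{eq:count} implies
\begin{equation}\label{eq:rare}
P(\theta,x)=O(\lambda)\quad\text{if $(\theta,x)$ is not frequent.}
\end{equation}

\begin{lemma}\label{lem:swt}
For a suitable absolute constant $D$, there are prices $p\ge0$ that vanish on slack goods and satisfy $p\cdot y>p\cdot x$ whenever $(\theta,x)$ is frequent and $y\succ_\theta x$.
\end{lemma}

\begin{proof}
Suppose that the system $p\cdot(y-x)\ge1$, taken over all such triples $(\theta,x,y)$, has no nonnegative solution that vanishes on slack goods. By Farkas' lemma there are nonnegative integers $t_{\theta xy}$, not all zero, with $\sum t_{\theta xy}(y-x)\le0$ on all other goods. Only finitely many systems of this form exist, so we can fix $D$ in advance such that the multipliers can always be chosen with sum at most $D$. For each triple, move $t_{\theta xy}$ members of $G$ of type $\theta$ from $x$ to $y$, using distinct agents. This is a Pareto improvement that fits within $\tilde c$, a contradiction.
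\end{proof}

Call good $j$ \emph{sold out} if $X^j\ge c^j-O(L)$. Every good with a positive price is sold out, and every good has $X^j\le c^j+2L$.

\begin{lemma}\label{lem:budget}
There is a real random variable $b$ such that the random budget set $S=\{x\in\F:p\cdot x\le b\}$ satisfies, for all $\theta$ and $x$,
\begin{equation}\label{eq:mix}
P(\theta,x)=\Pr[\theta\text{ chooses $x$ from }S]+O(\lambda),
\qquad X=n\,\E\,d(S)+O(L).
\end{equation}
\end{lemma}

\begin{proof}
Let $\psi(t)=\varphi(\{x\in\F:p\cdot x\ge t\})$. This is a nonincreasing, left-continuous step function that is eventually zero. Choose $b$ with $\Pr[b\ge t]=\psi(t)$ for all $t\ge0$, and put the remaining mass at $-1$.

Fix $y\in\F$. Consider a type that lists $y$ first, followed by all other bundles that cost at least $p\cdot y$. By Lemma~\ref{lem:swt}, it holds none of these other bundles frequently. So \eqref{eq:segment} and \eqref{eq:rare} give $\psi(p\cdot y)\le\varphi(\{y\})+O(\lambda)$.

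If $y$ is a cheapest member of $U$, then $\varphi(\{y\})\le\varphi(U)\le\psi(p\cdot y)=\Pr[S\cap U\ne\emptyset]$. Therefore $\varphi(U)=\Pr[S\cap U\ne\emptyset]+O(\lambda)$. Taking differences along the list of $\theta$ in \eqref{eq:segment} gives the first equation. The second follows from \eqref{eq:count}.
\end{proof}

In Steps 3 and 4, probabilities refer only to the auxiliary variable $b$.

\subsection{Step 3: Two prices and a narrow range of budgets}

Consider a side on which some price is positive. Let $j$ be its dearest good and let $j'$ be any other good on that side. Since $j$ is sold out, \eqref{eq:mix} gives $\E[d^{j'}(S)-d^j(S)]\le O(\lambda)$. By Lemma~\ref{lem:pop}(iii), good $j'$ is sold out as well, and $S$ is invariant under exchanging $j$ and $j'$ with probability $1-O(\lambda)$. These exchanges generate all permutations of the side. If all prices on a side are zero, $S$ is automatically invariant under its permutations.

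Hence, with probability $1-O(\lambda)$, $S$ is invariant under all permutations within the sides. Each orbit of bundles then lies entirely inside $S$ or entirely outside it. Such an $S$ does not change if every price is replaced by the average price on its side. We make this replacement and denote the two averages by $\alpha$ on $A$ and $\beta$ on $B$. Equation \eqref{eq:mix} remains valid, and a side with a positive price is sold out.

All guards now have the same cost. Let $\pi$ be the probability that they belong to $S$. Each good lies in $5/6$ of the guards, so Lemma~\ref{lem:pop}(i) gives
\[
\tfrac34\pi\le\E\,d^j(S)\le\tfrac34\pi+\tfrac1{10}\quad\text{for every }j .
\]
The left inequality and $X^j\le n/2+2L$ imply $\pi\le3/4$ for large $n$. By \eqref{eq:rare} and \eqref{eq:mix}, agents single-minded for a guard then frequently hold $0$. So the prices of Lemma~\ref{lem:swt} are not all zero, and some side is sold out. The right inequality now implies $\pi\ge1/2$. In particular, some member of $G$ holds a guard.

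Rescale prices and budgets so that $\alpha+\beta=1$. A guard then costs $10$, and each good costs at most $1$.

\begin{lemma}\label{lem:range}
We have $\Pr[b<9]=O(\lambda)$, and no member of $G$ holds a bundle that costs $11$ or more.
\end{lemma}

\begin{proof}
Suppose that a member of $G$ holds a bundle $x$ with at least two goods. Let $\theta$ list exactly $x$ and the bundles $x-j$ for $j\in x$. Since $G$ is EF1, no member of type $\theta$ holds $0$, and so $P(\theta,0)=O(\lambda)$. Everything on this list costs at least $p\cdot x-1$. By \eqref{eq:mix},
\[
\Pr[b<p\cdot x-1]=O(\lambda).
\]
Taking $x$ to be a guard proves the first claim. If $p\cdot x\ge11$, the left side is at least $\Pr[b<10]=1-\pi\ge1/4$, which is impossible for large $n$.
\end{proof}

\subsection{Step 4: The two populations require opposite decisions}

Consider population $+$, and suppose that $\alpha\le3/4$. Then $A$ costs at most $9$, so $A\in S$ with probability $1-O(\lambda)$. By \eqref{eq:tilt} and \eqref{eq:mix},
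\[
w(X)\ge6\delta n-O(L)=6K_1L-O(L).
\]
But $\beta>0$, so side $B$ is sold out and $w(X)\le O(L)$. For a large enough constant $K_1$ this is a contradiction. Hence $\alpha>3/4$ in population $+$. By the symmetric argument, $\alpha<1/4$ in population $-$.

Fix a bundle $x^*$ that consists of $A$ and eight goods of $B$. It costs $8+4\alpha$. This is above $11$ in population $+$ and below $9$ in population $-$. Lemma~\ref{lem:range}, together with \eqref{eq:count} and \eqref{eq:mix}, gives the following for some constant $K_2$.
\begin{itemize}
\item[$(+)$] In population $+$, at most $L$ agents receive $x^*$.
\item[$(-)$] In population $-$, all but at most $K_2L$ agents of type $\theta^*$ receive $x^*$.
\end{itemize}
Here $\theta^*$ is the type single-minded for $x^*$.

\subsection{Step 5: The mechanism cannot tell the populations apart in time}

\begin{lemma}\label{lem:test}
Let $L\in[\sqrt{n\log n},n^{3/4}]$. Suppose that populations $+$ and $-$ contain the same types, including $\theta^*$, that each of these types has at least $\gamma n$ agents in both, and that their counts differ by $O(L)$. For large $n$ and any online mechanism,
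\[
\Pr\nolimits_+[(+)\text{ fails}]+\Pr\nolimits_-[(-)\text{ fails}]\ge\tfrac12\exp(-O(L^3/n^2))-n^{-3}.
\]
\end{lemma}

\begin{proof}
Let $t=\lceil2(K_2+2)L/\gamma\rceil$. Let $Z$ be the event that more than $L$ of the first $t$ agents receive $x^*$. Property $(+)$ excludes $Z$. In population $-$, Hoeffding's inequality shows that with probability at least $1-n^{-3}$, at least $(K_2+2)L$ of the first $t$ agents have type $\theta^*$. In that case $(-)$ implies $Z$.

Since $t=o(n)$, after any sequence of fewer than $t$ arrivals, both conditional distributions of the next type give probability at least $\gamma/2$ to every type present. They differ by $O(L/n)$ in each coordinate. Their Kullback--Leibler divergence is at most their $\chi^2$ divergence, which is $O(L^2/n^2)$. By the chain rule, the divergence between the laws of the first $t$ reports is $O(L^3/n^2)$. The event $Z$ depends only on these reports and on independent coins, so the Bretagnolle--Huber inequality completes the proof.
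\end{proof}

By Step 4, property $(+)$ or $(-)$ can fail only if the defect exceeds $L$ or \eqref{eq:count} fails. The two probabilities of a defect above $L$ therefore sum to at least $\frac12\exp(-CL^3/n^2)-3n^{-3}$. One of them is at least \eqref{eq:fail}. \qed

\section{Remaining proofs}

\begin{proof}[Proof of Theorem~\ref{thm:nodiv}]
Goods $1,2,3$ have capacity $\lfloor n/5\rfloor$, and good $4$ has capacity $\lfloor n/100\rfloor$. For each pair from $\{1,2,3\}$, there are $\lfloor n/4\rfloor$ agents single-minded for that pair. Type $\theta^*$ lists $x^*=\{1,4\}$ and then $\{4\}$. In population $\pm$ it has $c^4\pm\lceil3L\rceil$ agents. All other agents have the empty list.

Suppose that the gap is at most $L$ at prices $p$. Call an agent \emph{exempt} if she does not receive her demand for any budget in $[1-\epsilon,1]$. Each of the three pairs costs more than $1-\epsilon$, since otherwise its goods would be oversold.

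Each pair also costs at most $1$. Suppose that $\{i,j\}$ costs more. If one of its goods is free, the other has a positive price and only exempt agents hold it, which is impossible. If both have positive prices, each is sold to at least $0.19n-O(L)$ agents who are not exempt and who hold it together with the third good in $\{1,2,3\}$. The third good is then oversold.

Solving for $p^1$ from the costs of the three pairs gives $\frac12-\epsilon<p^1<\frac12+\frac\epsilon2$. Since $\epsilon<1/4$, we get $\epsilon<p^1<1-\epsilon$.

In population $-$, at least $3L$ units of good $4$ are unsold, so $p^4=0$. Every agent of type $\theta^*$ who is not exempt therefore receives $x^*$. In population $+$, at least $2L$ agents of type $\theta^*$ receive nothing. One of them is not exempt, so $p^4>1-\epsilon$. Then $x^*$ costs more than $1$, and only exempt agents receive it. Thus $(+)$ and $(-)$ hold with $K_2=1$, and Lemma~\ref{lem:test} applies.
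\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:once}]
Run Phase 1 with $s=\lceil n^{2/3}\log^{1/3}n\rceil$, treat every agent as ordinary, and keep the prices $\bar p$ to the end. Each agent chooses from a set that does not depend on her report, so the mechanism is ex post strategyproof. The proofs of Lemmas~\ref{lem:ref} and~\ref{lem:conc} are unchanged. On $\mathcal E$,
\[
X=n\bar Y+O\Big(s+\sqrt{n\log n}+n\sqrt{(\log n)/s}\Big).
\]
Also $n\bar Y\le c$, with equality for goods that have a positive price. The gap is therefore $O(n^{2/3}\log^{1/3}n)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:log}]
Let $\gamma$ be at most $1/20$ divided by the number of types. Let $\theta$ list $\{1,2\}$, $\{1\}$ and $\{2\}$, in this order. Start both populations with $\lceil\gamma n\rceil$ agents of every type. Complete the first with empty lists and the second with agents of type $\theta$. Put $L=\lfloor C'\log n\rfloor$, and suppose that the defect is at most $L$.

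In the first population every good is in surplus, so every member of $G$ of type $\theta$ holds $\{1,2\}$. In the second, $G$ contains at least $0.9n-L$ agents of type $\theta$, and there are at most $n/2+2L$ units of goods $1$ and $2$ together. One of these agents holds $0$, so by EF1 no member of $G$ holds $\{1,2\}$.

In either population, the first $2L+1$ agents all have type $\theta$ with probability at least $(\gamma/2)^{2L+1}$. Given these reports, their assignments have the same law in both populations. If at least $L+1$ of them receive $\{1,2\}$, the defect exceeds $L$ in the second population. Otherwise it exceeds $L$ in the first. So in one population the defect exceeds $L$ with probability at least $\frac12(\gamma/2)^{2L+1}$. This is greater than $1/n$ when $C'$ is small and $n$ is large.
\end{proof}

\end{document}
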